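# Information Forks and the Non-approximability of Long-Run Decentralized Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating the value of a decentralized POMDP over a finite horizon is known to be NEXP-hard. We determine what happens over an infinite horizon, for finite systems under the long-run average reward. We cover every architecture in which each agent receives a fixed set of signals with fixed delays. The answer depends only on whether there is an *information fork*: two agents, each of whom receives a signal that never reaches the other.

Without a fork, finite-state controllers are ε-optimal for any number of agents, and approximating the value is exactly as hard as the halting problem. With a fork, approximation is $\Sigma^0_2$-complete for the lower limit of the expected average reward and $\Sigma^1_1$-complete for the upper limit. Moreover, for each ε > 0 there is a system of value 1 in which no computable policy earns more than ε. If the state is also announced to all agents at each step with a fixed probability strictly between 0 and 1, then an approximation algorithm exists if and only if there is no fork. The lower bounds for forks come from a two-prover protocol in which a finite automaton checks an infinite computation.

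## 1 Introduction

Optimal finite-horizon control of a decentralized partially observable Markov decision process (Dec-POMDP) is NEXP-complete [3]. Rabinovich, Goldman and Rosenschein [17] showed that approximation is no easier, by letting the environment act as the verifier of a multi-prover protocol. They attributed the difficulty to the division of information among the agents, and left open what becomes of approximation over an infinite horizon. With a fixed discount factor, one can cut off the tail and return to a finite horizon. We treat the long-run average reward, where this is impossible.

For a single agent the picture is known. The finite-horizon values converge [19], and deterministic policies approach their limit [20]. Chatterjee, Saona and Ziliotto [5] proved that finite memory suffices. Approximation is therefore semi-decidable, although it is undecidable [6, 13]. It becomes decidable when the state is revealed with positive probability at every step [1].

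Infinite-horizon planners for teams commonly search over finite controllers [2]. If all agents eventually receive the same signals, the common-information method [14] produces a POMDP, and [5] justifies this search without discounting. That reduction does not give a finite POMDP when an agent keeps an unbounded private history.

The closest results for such teams come from distributed synthesis. There, hierarchical information gives decidability [15, 16], information forks give undecidability [8], and some objectives give undecidability of high degree [10]. These results concern winning on *every* play. They do not settle approximation, which tolerates failures of small probability and must account for the probabilities of all other plays.

We prove that forks are nevertheless the exact boundary for approximate control. Theorem 3 extends the finite-memory theorem of [5] to all teams without a fork. Theorem 4 shows that a fork can defeat every computable policy, and gives the exact degrees of unsolvability. Theorem 5 shows that, when the state is occasionally announced, the same boundary separates decidable from undecidable.

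## 2 Markov Decision Processes in the Long Run

A POMDP has finite sets of states, actions and signals, an initial state $s_0$, and rational data. At step $t=0,1,\dots$ the agent chooses $a_t$ and earns $r(s_t,a_t)\in[0,1]$. The next state and signal are drawn from $p(s_{t+1},y_{t+1}\mid s_t,a_t)$. A *policy* maps signal histories to actions. Write

$$R_T=\frac1T\sum_{t<T}r(s_t,a_t),\qquad V_T=\max_\pi E^\pi R_T,$$

$$V^-=\sup_\pi\liminf_T E^\pi R_T,\qquad V^+=\sup_\pi\limsup_T E^\pi R_T .$$

A *finite controller* is a policy computed by a deterministic finite automaton that reads signals as they arrive. It turns the system into a finite Markov chain, so $\lim_T E R_T$ exists and can be computed. Let $V^{\rm fin}$ be the supremum of these limits. Then

$$V^{\rm fin}\le V^-\le V^+\le\limsup_T V_T,\qquad V^-\le\liminf_T V_T. \tag{1}$$

We measure difficulty by three strictly increasing classes [18]. With $Q$ decidable, $\Sigma^0_1$ consists of the sets $\{e:\exists m\,Q(e,m)\}$ and $\Sigma^0_2$ of the sets $\{e:\exists m\forall n\,Q(e,m,n)\}$. The class $\Sigma^1_1$ allows an existential quantifier over infinite sequences, followed by any quantifiers over integers.

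**Definition 1.** *Approximating a value $V$ is $\Gamma$-complete on a class of systems if:*

1. *the set of pairs $(G,b)$ with $b$ rational and $V(G)>b$ belongs to $\Gamma$;*
2. *for every $L\in\Gamma$ and rational $0<\epsilon<1/2$, there is a computable map $e\mapsto G_e$ with $V(G_e)\ge1-\epsilon$ for $e\in L$ and $V(G_e)\le\epsilon$ for $e\notin L$.*

The following result is due to Condon and Lipton [6] and Madani, Hanks and Condon [13].

**Theorem 1.** *Fix a rational $0<\epsilon<1/2$. From a Turing machine one can compute a probabilistic finite automaton that accepts some word with probability at least $1-\epsilon$ if the machine halts, and otherwise accepts every word with probability at most $\epsilon$.*

### 2.1 Distributed MDPs

**Definition 2.** *An* architecture *for $k$ agents and $m$ signals is a matrix of delays $d_{jc}\in\{0,1,\dots,\infty\}$. Let $C_j=\{c:d_{jc}<\infty\}$. A* fork *is a pair of agents $i,j$ such that neither of $C_i,C_j$ contains the other.*

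**Definition 3.** *A Dec-POMDP over this architecture is a POMDP with actions $a=(a^1,\dots,a^k)$ and signals $y=(y^1,\dots,y^m)$. Agent $j$ chooses $a^j_t$ as a function of $t$ and of the signals $y^c_u$ with $u\le t-d_{jc}$.*

The architecture is fixed, while the states, alphabets, transitions and rewards form the input. The usual model [3] gives each agent one private signal without delay.

The values are defined as before, over joint policies or tuples of finite controllers, and (1) still holds. Our policies are deterministic. All upper bounds on values proved below also hold for randomized policies, by averaging over their random choices.

We use one observation repeatedly. Conditional on the entire past, the agents' future behavior is a joint policy for the system started at the current state. Signals still in transit are then constants.

## 3 Multi-Prover Protocols for Infinite Computations

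Feige and Shamir [7] showed that a finite automaton can use two provers as an authenticated memory. This is the result behind the reduction in [17]. We follow their idea of storing a tape with the provers under a secret signature. We need one error bound for an entire infinite run, against provers who share a clock, so we give a protocol and its analysis in full. Its main device is a secret delay between the provers' copies of the tape.

Let $M$ be a nondeterministic Turing machine started on a blank tape. Some of its states are declared *paying*, and a move is paying if it starts in such a state. We treat halting as entering a non-paying loop.

**Theorem 2.** *From $M$ and a rational $\epsilon>0$ one can compute a two-agent Dec-POMDP, with one private undelayed signal per agent and rewards in $\{0,1\}$, that has the following properties.*

1. *For every run of $M$ there is a joint policy under which the $n$-th move of the run takes $n+O(1)$ steps. All but $O(1)$ of these steps earn 1 if the move is paying, and none does otherwise.*
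2. *Under every joint policy, with probability at least $1-\epsilon$, either the total reward is finite or the first agent's actions spell out a run of $M$ with infinitely many paying moves.*

*Proof.* We replace the tape by a queue, construct the system, and then analyze honest and dishonest agents.

**The queue machine —** Consider a finite control with a queue over an alphabet $\Lambda$. Every transition appends one letter. A *reading* transition also names a letter and removes it from the front. The queue starts empty and the first transition does not read. Thus the $i$-th read occurs after step $i$, and it should name the letter written at step $i$.

Such a machine simulates $M$ in the standard way. It rotates the tape through the queue, holding a few cells in its control. Each rotation performs one move and adds one blank cell by a non-reading transition. The $n$-th move therefore takes $n+O(1)$ transitions. We arrange that every control state has an outgoing transition and that two non-reading transitions are never consecutive. If $M$ is deterministic, so is the queue machine.

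**The construction —** Call the agents Alice and Bob. Choose a prime $q\ge|\Lambda|$ with $4/\sqrt q\le\epsilon$, and regard $\Lambda$ as a subset of $\mathbb F_q$. A *record* is a polynomial $u+vz+az^2$ over $\mathbb F_q$.

At step 0 the environment draws a uniform secret
$$(\theta,\ell)\in\mathbb F_q\times\{1,\dots,q\}.$$
It also draws dummy records $f_{1-q},\dots,f_0$, with $a=0$ and independent uniform $u,v$. It shows these to Alice and sets $f'_i=f_i$ for $i\le0$. Step $t\ge1$ proceeds as follows.

- Alice names a transition leaving the current control state. An illegal choice is replaced by a fixed legal one. If this is the $i$-th read and it names the letter $a'$, she also supplies $u',v'$, which defines $f'_i=u'+v'z+a'z^2$.
- At the same time Bob plays a field element or $\bot$. He must play $f'_{i-\ell}(\theta)$ at the $i$-th read, and $\bot$ at a non-reading transition. Otherwise the environment *rejects*, entering an absorbing state of reward 0.
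- The environment draws fresh uniform $u,v$ and forms $f_t=u+vz+az^2$, where $a$ is the letter just written. Alice observes $f_t$. Bob observes $y_t=f_{t-\ell}(\theta)$.
- The reward is 1 for a reading transition within a paying move, and 0 otherwise.

The environment stores the secret, the control state, and the last $q$ records of each kind. It is therefore finite.

**Completeness —** The agents agree on a run in advance. At the $i$-th read Alice returns $f_i$ and Bob returns $y_i$. They are never rejected, which proves part 1.

**Soundness —** Fix a joint policy. Continue Alice's side of the process forever, as though no rejection occurred. Her transitions and all records $f_t,f'_i$ are then functions of the coins $u,v$ alone, and are independent of the secret. Let $\alpha$ be the least $i$ with $f'_i\ne f_i$, or $\infty$ if there is none. We claim that

$$\Pr[\alpha<\infty\text{ and the agents pass read number }\alpha+q]\le\epsilon. \tag{2}$$

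For an infinite sequence $y$, let $\beta(y)$ be the least $i$ such that Bob's $i$-th action other than $\bot$, on observations $y$, differs from $y_i$. Again use $\infty$ if there is none. Let
$$Y^{\theta,\ell}=(f_{t-\ell}(\theta))_{t\ge1}.$$

On the event in (2), Bob's $i$-th answer is $f'_{i-\ell}(\theta)$ for every $i\le\alpha+\ell$. Hence either $\theta$ is a root of $f'_\alpha-f_\alpha$, or

$$\beta(Y^{\theta,\ell})=\alpha+\ell<\infty. \tag{3}$$

The first alternative has probability at most $2/q$.

To bound the second, fix $\ell$. The letter $a$ in a record is chosen before its coefficients $u,v$. So for $\theta\ne\theta'$, the pair $(f_t(\theta),f_t(\theta'))$ is uniform on $\mathbb F_q^2$ given all earlier records. The $q$ sequences $Y^{\theta,\ell}$ are therefore pairwise independent, and each is i.i.d. uniform.

For finite $n$, put $b_n=\Pr[\beta(Y)=n]$ for an i.i.d. uniform sequence $Y$, and

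$$B_n=\frac1q\,\bigl|\{\theta:\beta(Y^{\theta,\ell})=n\}\bigr|.$$

Set $b_\infty=B_\infty=0$. Pairwise independence gives $EB_n=b_n$ and $\operatorname{Var}B_n\le b_n/q$. Given $\ell$, the probability of (3) is

$$E B_{\alpha+\ell}\le E b_{\alpha+\ell}+E\Bigl(\sum_n(B_n-b_n)^2\Bigr)^{1/2}\le E b_{\alpha+\ell}+q^{-1/2}.$$

Neither $\alpha$ nor the numbers $b_n$ depend on $\ell$, and $\sum_\ell b_{\alpha+\ell}\le1$. Averaging over $\ell$ bounds the probability of (3) by $1/q+q^{-1/2}$. This proves (2), since $3/q+q^{-1/2}\le\epsilon$.

If the total reward is infinite, the agents pass infinitely many reads. Outside the event in (2) this forces $\alpha=\infty$. Every read then names the correct letter, so Alice's transitions form a run with infinitely many paying moves. □

## 4 Approximate Solutions to Long-Run Decentralized Control

### 4.1 Architectures without a fork

**Theorem 3.** *Fix an architecture without a fork. For every Dec-POMDP over it, $V_T$ converges and*
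$$V^{\rm fin}=V^-=V^+=\lim_T V_T.$$
*Approximating this common value is $\Sigma^0_1$-complete.*

In particular, for each $\epsilon>0$ one tuple of finite controllers is $\epsilon$-optimal for all sufficiently long horizons.

The use of a stationary limit, followed by a finite classification of supports, comes from the single-agent proofs [20, 5]. Classifying hierarchical knowledge up to homomorphism comes from distributed games [4]. The step that joins them is a local resampling procedure, related to Le Cam's comparison of experiments [12], by which the team enters the stationary limit.

*Proof.* Let $v=\limsup_TV_T$ and fix $\delta>0$. We construct finite controllers that earn at least $v-(k+3)\delta$. By (1), this proves the equalities.

**Removing the delays —** Number the agents so that $C_1\subseteq\dots\subseteq C_k$, and let $D$ bound the finite delays. Add the last $D$ signal vectors to the state, with blanks at the start. In the new system, agent $j$ observes only $o^j_t=(y^c_{t-D})_{c\in C_j}$ at time $t$. As in [14], her action is a table. It assigns an original action to each value of the more recent signals that she is entitled to know.

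The two systems have the same achievable reward processes. A finite controller for the new system gives one for the original, by adding a buffer. We may therefore assume that there are no delays and that

$$o^j_t\text{ determines }o^1_t,\dots,o^{j-1}_t. \tag{4}$$

**A stationary limit —** Let $\mathcal P_j$ be the set of policies of agent $j$, with the product topology, and let $S$ be the state set. Define a Markov chain $(X_t)$ on the compact metrizable space
$$\mathcal X=S\times\mathcal P_1\times\dots\times\mathcal P_k.$$
From $x=(s,\pi_1,\dots,\pi_k)$, play the first action of each policy and draw the next state and observations. Then replace each $\pi_j$ by its continuation after $o^j$. The reward is continuous in $x$, and the transition kernel maps continuous functions to continuous functions.

Let $\gamma(x)$ be the largest $c$ such that $\liminf_TR_T\ge c$ almost surely from $x$. This is a Borel function. Since the lower limit ignores the first step,

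$$\gamma(x')\ge\gamma(x)\quad\text{whenever }x'\text{ follows }x\text{ with positive probability.} \tag{5}$$

Choose $T_n\to\infty$ with $V_{T_n}\to v$. Let $\mu_n$ be the law of $X_\tau$ under an optimal policy for horizon $T_n$, where $\tau$ is uniform in $\{0,\dots,T_n-1\}$. Passing to a subsequence, $\mu_n$ converges weakly to some $\mu$. One transition changes $\mu_n$ by at most $1/T_n$ in total variation. Hence $\mu$ is invariant, and $\int r\,d\mu=v$.

Start the chain from $\mu$. By Birkhoff's theorem, $R_T$ converges almost surely to a variable $R_\infty$ of mean $v$. With $h(x)=E_x[\liminf_TR_T]$, we have
$$h(X_t)=E[R_\infty\mid X_0,\dots,X_t].$$
This martingale has constant second moment, so its increments vanish. It converges to $R_\infty$, so $R_\infty=h(X_0)$ almost surely. Thus $\gamma=h$ holds $\mu$-almost everywhere, and

$$\int\gamma\,d\mu=v. \tag{6}$$

**Entering the limit —** The function $\gamma$ need not be continuous, so weak convergence does not suffice to use (6). We show that the team can approach $\mu$ in total variation.

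Write $[\pi_j]$ for the restriction of $\pi_j$ to histories shorter than $N_j$. The integers $N_j$ will be chosen in the order $N_k,\dots,N_1$. Set

$$W_j=(s,[\pi_{j+1}],\dots,[\pi_k]),\qquad Z_j=(\pi_1,\dots,\pi_j,W_j).$$

Thus $Z_k$ is the whole point $x$, while $Z_0$ takes finitely many values. Let $K_j$ be the random operation on $Z_{j-1}$ that replaces $[\pi_j]$ by a sample from a fixed Borel version of
$$\mu(\pi_j\in\cdot\mid\pi_1,\dots,\pi_{j-1},[\pi_j]).$$

Under $\mu$, the variables $K_jZ_{j-1}$ and $Z_j$ have the same marginal on $(\pi_1,\dots,\pi_j)$. Their conditional laws for $W_j$ are, respectively,

$$\mu(W_j\in\cdot\mid\pi_1,\dots,\pi_{j-1},[\pi_j])\quad\text{and}\quad\mu(W_j\in\cdot\mid\pi_1,\dots,\pi_j).$$

The variable $W_j$ takes finitely many values, and its definition involves only $N_{j+1},\dots,N_k$. By martingale convergence, we can choose $N_j$ so that the laws of $K_jZ_{j-1}$ and $Z_j$ are within $\delta$ in total variation.

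The map $x\mapsto Z_0$ is locally constant. We can therefore fix $n$ so that its laws under $\mu_n$ and $\mu$ are within $\delta$. Random operations do not increase total variation. Applying $K_1,\dots,K_k$ to $Z_0$, drawn under $\mu_n$, thus gives a point whose law is within $(k+1)\delta$ of $\mu$.

The team can carry this out with shared random seeds. It follows the optimal policy for $T_n$ until the random time $\tau$. By (4), agent $j$ then knows $[\pi_1],\d,[\pi_j]$. These are all that $K_1,\dots,K_j$ read, so she can compute her sampled policy and switch to it.

By (6), the expected value of $\gamma$ after the switch is at least $v-(k+1)\delta$. Fix $\tau$ and the seeds at values that do at least as well as the average. We obtain a deterministic joint policy and a fixed time $\tau$ with

$$E\gamma(X_\tau)\ge v-(k+1)\delta. \tag{7}$$

**Passing to finite memory —** A *situation* is a finite rooted tree with all leaves at depth $k+1$. Each leaf has a label $(s,c)$, where $s\in S$ and $c\in[0,1]$ is a multiple of $\delta$. A node at depth $j\in\{1,\dots,k\}$ represents a possible memory content of agent $j$.

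The situation is *viable* if we can attach a policy in $\mathcal P_j$ to each node at depth $j$, for all such $j$, so that every branch satisfies
$$\gamma(s,\pi_1,\dots,\pi_k)\ge c.$$

Define the *type* of a leaf to be its label, and the type of any other node to be the set of types of its children. There are finitely many root types. If two situations have the same root type, there is a map from the first to the second that preserves the root, parents and leaf labels. To build it, descend from the root and send each child to a child of the same type.

For each type that has a viable situation, fix one such *representative*, together with its policies. There are finitely many branches in all the representatives. By Fatou's lemma, some common block length $L$ gives $ER_L\ge c-\delta$ from every one of these branches.

Running the policies of a representative $F$ for $L$ steps produces a situation $F'$:

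- A node at depth $j$ consists of a depth-$j$ node of $F$ and agent $j$'s observations during the block.
- A leaf consists of a leaf of $F$, agent $k$'s observations, and the final state $s'$. Its label is $(s',c)$, with $c$ inherited from the old leaf.
- We keep only outcomes that have positive probability from the old leaf, together with their ancestors.

Condition (4) determines the parent of each node, so $F'$ is a tree. By (5), the continuation policies make it viable. Fix a map from $F'$ to the representative of its type.

Agent $j$'s controller stores a representative, one of its depth-$j$ nodes, and her observations in the current block. She follows the policy at that node for $L$ steps. She then applies the fixed map and erases the observations. This uses finite memory.

At every block boundary, the agents' nodes lie on a common branch whose leaf carries the true state. The number $c$ on that leaf never changes. Each block therefore has conditional expected average reward at least $c-\delta$.

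To start the controllers, use the policy in (7) for the first $\tau$ steps. Its possible histories and states at time $\tau$ form a viable situation, with $c$ equal to $\gamma(X_\tau)$ rounded down. Map this situation to its representative. The resulting controllers earn at least
$$E\gamma(X_\tau)-2\delta\ge v-(k+3)\delta.$$

**The decision problem —** The value exceeds $b$ exactly when some tuple of finite controllers earns more than $b$. This condition is in $\Sigma^0_1$.

For hardness, take constant signals and one active agent. She feeds letters to the automaton of Theorem 1 and may stop at any time. The reward is 0 until she stops, and afterwards is permanently 1 or 0 according to acceptance. The value is the supremum of the acceptance probabilities. □

### 4.2 Architectures with a fork

Call a joint policy *computable* if each agent's actions are produced by an algorithm from her observations. The algorithms may use private and shared random bits.

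**Theorem 4.** *Fix an architecture with a fork.*

1. *Approximating $V^-$ is $\Sigma^0_2$-complete.*
2. *Approximating $V^+$ is $\Sigma^1_1$-complete.*
3. *For every $\epsilon>0$ there is a Dec-POMDP with $V^-=1$ in which every computable joint policy has $\limsup_TER_T\le\epsilon$.*

*Proof.* We embed Theorem 2 in the architecture and apply it to three kinds of machines.

**Using the fork —** Let agents $i,j$ form a fork. Send Alice's observations on a signal in $C_i\setminus C_j$, and Bob's on a signal in $C_j\setminus C_i$. Make all other signals constant, and give each other agent one action.

Stretch each protocol step into $D+1$ steps with the same reward, where $D$ bounds the finite delays. Observations then arrive before the next decision. Both parts of Theorem 2 carry over, with this constant slowdown.

**The lower limit —** We have $V^->b$ if and only if there are a rational $b'>b$ and an integer $T_0$ such that, for every $T_1$, some joint policy satisfies
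$$ER_T\ge b'\qquad(T_0\le T\le T_1).$$
Indeed, compactness supplies one policy that works for all $T_1$. For each $T_1$ the condition is decidable, so the threshold problem is in $\Sigma^0_2$.

Let $L=\{e:\exists m\forall n\,Q(e,m,n)\}$. The machine $M_e$ guesses $m$ in non-paying states. In paying states, it then searches for an $n$ that violates $Q(e,m,n)$, and halts if it finds one.

If $e\in L$, some run pays from a certain move onward, so Theorem 2 gives $V^-=1$. Otherwise no run pays infinitely often. The total reward is then finite with probability at least $1-\epsilon$, and $V^+\le\epsilon$.

**The upper limit —** The inequality $V^+>b$ says that there are a joint policy and a rational $b'>b$ with $ER_T\ge b'$ for infinitely many $T$. This is a $\Sigma^1_1$ condition.

Every $L\in\Sigma^1_1$ has the form $\{e:U_e\text{ has an infinite branch}\}$, for a uniformly computable family of trees $U_e\subseteq\mathbb N^*$ [18]. As in Harel [9], we turn branches into recurrent computations. The machine $M_e$ repeats the following stage. It guesses the next entry of a branch, and halts if the sequence so far is outside $U_e$. It then guesses an integer $N$ and counts to $2^N$. Only the counting moves pay.

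If $U_e$ has an infinite branch, each $N$ can be chosen so large that the counting dominates all previous time, including the time spent guessing $N$. Hence $V^+=1$. Otherwise every run pays only finitely often, and $V^+\le\epsilon$.

**Computable policies —** Take disjoint recursively enumerable sets $A,B$ that no computable set separates [18]. No randomized algorithm outputs the characteristic sequence of a separating set with positive probability [11].

Let $M$ guess such a sequence bit by bit. After the $n$-th guess, it enumerates $A$ and $B$ for $n$ steps and halts if any guess is contradicted. All moves before halting pay. A separating set exists, so $V^-=1$.

Suppose a computable joint policy has $\limsup_TER_T>\epsilon$. Its total reward is then infinite with probability greater than $\epsilon$. By Theorem 2, Alice spells out a separating set with positive probability. A randomized algorithm can simulate both agents and the environment, which is a contradiction. □

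### 4.3 Systems whose state is sometimes announced

Fix a rational $0<\rho<1$. In a *$\rho$-revealing* system, after each step and with probability $\rho$, the new state is announced immediately to all agents. The announcement times are independent of everything else. The agents also receive the signals of their architecture.

**Theorem 5.** *Fix an architecture and $\rho$. Without a fork, an algorithm computes the long-run value of every $\rho$-revealing system to any given precision. With a fork, it is undecidable to distinguish $\rho$-revealing systems with $V^-=1$ from those with $V^+=0$.*

*Proof.* Suppose first that there is no fork. Announcements form one more signal, common to all agents, so Theorem 3 applies. Write $V_T(s)$ and $v(s)=\lim_TV_T(s)$ for the values from state $s$. Enumerating finite controllers gives lower bounds converging to $v(s_0)$. It remains to enumerate upper bounds converging to it.

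**Checkable potentials —** Let $\tau\ge1$ be the first announcement time, and let $g$ be a real function on $S$. Call a pair $(s,\pi)$ *active* if its first step changes $g$ with positive probability. Call $g$ *strict* if
$$E_s^\pi g(s_\tau)<g(s)\quad\text{for every active pair}.$$

The active pairs form a compact set, determined by the first actions and the level sets of $g$. The expectation can be computed to any precision from a finite part of $\pi$, uniformly in $\pi$, because $\tau$ is geometric. A strict function therefore has a uniform positive margin, and strictness of a rational function is semi-decidable.

A strict function satisfies
$$E_s^\pi g(s_\tau)\le g(s)\quad\text{for every pair }(s,\pi). \tag{8}$$
To see this, condition on the history at the first time before $\tau$ when the current state and continuation policy form an active pair. Until then $g$ is constant, and the remaining wait is again geometric. If there is no such time, $g$ does not change.

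The function $v$ also satisfies (8), since the agents can switch to nearly optimal controllers at $\tau$. Let $\phi(x)=x+\delta x(1-x)$ with $0<\delta<1$. For $x,x'\in[0,1]$,
$$\phi(x')=\phi(x)+\phi'(x)(x'-x)-\delta(x'-x)^2,\qquad\phi'(x)>0.$$
For a pair that is active for $v$, we have $v(s_\tau)\ne v(s)$ with positive probability, because $\tau$ may equal 1. Hence $\phi\circ v$ is strict. So is every sufficiently close rational function with the same level sets. Thus strict rational functions approximate $v$ arbitrarily well.

**Upper bounds —** Enumerate the pairs $(g,T)$ such that $g$ is strict and rational, and $V_T(s)\le g(s)$ for all $s$. We claim that each certifies

$$v(s_0)\le g(s_0)+\frac1{\rho T}. \tag{9}$$

Divide time into epochs, each consisting of $T$ steps and the wait until the next announcement. By (8) and optional stopping, the expectation of $g$ at the start of each epoch is at most $g(s_0)$. An epoch therefore earns at most $Tg(s_0)+1/\rho$ in expectation. The first $n$ epochs cover the first $nT$ steps, which proves (9).

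Adding a constant preserves strictness, and $V_T(s)\to v(s)$. We can therefore take $g$ just above $v$ and $T$ arbitrarily large. The bounds (9) approach $v(s_0)$, as required.

**Undecidability with a fork —** Apply the construction of Theorem 2 to a deterministic machine $M$, with $\epsilon=1/2$, and embed it in the fork as before. Make three changes:

- Reject if the simulated machine halts.
- Pay 1 at every step before rejection.
- After each protocol step that passes, restart with probability $1/2$, drawing a fresh secret and informing both agents of the restart.

If $M$ never halts, honest agents are never rejected, and $V^-=1$.

Suppose instead that the simulation halts after $N$ queue transitions. Surviving these transitions requires $\alpha\le N$. Read number $N+q$ occurs within $2(N+q)$ transitions. By (2), any joint policy is rejected within this period with probability at least $1/2$, provided that no restart or announcement intervenes.

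From any history before rejection, a restart followed by such an uninterrupted period has probability bounded below by a positive constant. Rejection therefore occurs almost surely, and $V^+=0$. □

## 5 Conclusions

For architectures with fixed delays, one condition decides whether long-run team control behaves like single-agent control. If the sets of signals that eventually reach the agents form a chain, finite controllers are near-optimal, and occasional announcements of the state make the value computable. Otherwise there are finite systems in which almost all of the reward is available only to uncomputable policies.

The boundary is sharp. In the protocol of Section 3, Alice could reconstruct all of Bob's observations if she were told the secret $(\theta,\ell)$ once. Withholding these $2\log_2q$ bits separates the conclusions of Theorems 3 and 4.

Our positive results do not give efficient algorithms. Theorem 1 rules out a computable bound on the controller size in Theorem 3. For one agent, approximation in revealing systems is EXPTIME-complete [1], whereas for teams we have proved only decidability. Its exact complexity remains open, as does a classification for links with unbounded random delays.
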